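# The Price of Modularity in Coding for Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender observes a finite memoryless source, and a receiver with side information must compute a function of both observations to within a tolerance $\epsilon$. A modular scheme quantizes blocks of $n$ letters deterministically and then applies Slepian–Wolf coding. We determine how close the best modular rate $R_n$ comes to the optimal rate $R$, the functional $\epsilon$-entropy. We give a necessary and sufficient condition for $R_1=R$ to hold for all sources with a given support. For every fixed source, we show that $n(R_n-R)$ is identically zero, or stays between a positive constant and one nat, or equals $\frac12\log n+O(1)$. Finally, for every $n$ and $r>0$, the supremum of $nR_n$ over all finite sources and functions with $R\le r$ is exactly
$$\min_{0<\alpha<1}\frac{nr+\log\Gamma(1-\alpha)}{\alpha}-\gamma$$
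nats, where $\gamma$ is Euler's constant. Two-valued functions on growing alphabets approach this value.

## 1 Introduction

Suppose that an encoder holds $X$, a decoder holds $Y$, and the decoder must output a point within Euclidean distance $\epsilon\ge0$ of $f(X,Y)\in\mathbb R^d$. The alphabets are finite, and the task is repeated for many independent copies of $(X,Y)$. Orlitsky and Roche [2] found the optimal rate $R$ for $\epsilon=0$. Basu, Seo and Varshney [1] expressed it for every $\epsilon$ as the conditional entropy of a hypergraph.

The simplest codes for this problem are *modular*: a fixed quantizer on $n$ letters is followed by a Slepian–Wolf code. Let $R_n$ be the best rate of such a code. For $\epsilon=0$, Doshi et al. [3] showed that colorings of long blocks approach $R$, extending the theory of chromatic entropy in [5]. Sufficient conditions for scalar quantization to be optimal appear in [1, 4]. The authors of [1] doubted that the optimality of modular schemes admits a simple dichotomy like that of Han and Kobayashi [6].

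We show exactly how far these positive results extend. Thm. 1 gives such a dichotomy for every $\epsilon$. It classifies a function and a support by whether modular coding is optimal for *all* sources with that support. In the negative case, no fixed block length comes within a constant factor of optimal for all of them.

Thm. 2 finds the redundancy $n(R_n-R)$ to within a source-dependent constant for every finite source, with no regularity assumption. Without side information, logarithmic redundancy goes back to Zhang, Yang and Wei [7]. Fan [8] recently found its coefficient, for finite sources at distortion levels strictly above the minimum. In channel simulation, a term $\frac12\log n$ separates non-singular from singular channels [9, 10, 14], and our flat test channels are singular channels. The new difficulty here is that what a quantizer cell reveals about one letter depends on the side information at all the others.

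Thm. 3 gives the exact worst case at every rate and every block length. The closest earlier results concern simulating a channel of information $I$ with shared randomness. Braverman and Garg [11] proved that the worst-case cost is $I+\log I\pm O(1)$ for large $I$; see also [12], and [18] for square-root bounds. Without side information, Li [13] sharpened this to $I+\log I+1-\gamma+o(1)$ nats. Our upper bound is a short computation with the Poisson functional representation of [12]. The substance is the matching construction. Lower bounds for simulation do not supply one, since a quantizer need not reproduce any prescribed channel, and since the source must be memoryless across the block.

Sec. 2 sets up the problem. Secs. 3, 4 and 5 prove the three theorems, and Sec. 6 concludes.

## 2 Preliminaries and problem setting

This section recalls functional $\epsilon$-entropy and defines modular schemes.

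### 2.1 Preliminaries and notations

Logarithms are natural, $h$ is differential entropy, and $\Lambda(\alpha)=\log\Gamma(1-\alpha)$. A source is a pmf $p$ on a finite set $\mathcal X\times\mathcal Y$ with positive marginals. Write $\mathcal S$ for its support, $\mathcal X_y=\{x:(x,y)\in\mathcal S\}$, and $w_y=w\cap\mathcal X_y$.

A nonempty set $w\subseteq\mathcal X$ is a *hyperedge* if, for every $y$, the set $\{f(x,y):x\in w_y\}$ lies in a closed ball of radius $\epsilon$. The family $\mathcal H$ of hyperedges contains all singletons and is closed under taking nonempty subsets. It depends on $p$ only through $\mathcal S$.

A *test channel* is a kernel $p(w|x)$ with $X\in W\in\mathcal H$, used so that $W-X-Y$ is a Markov chain. By [1, Thm. 3], the optimal rate is
$$R=\min I(W;X|Y),$$
where the minimum is over test channels.

**Definition 1.** A test channel is *flat* if $p(w|x)=\lambda_w\mathbf 1\{x\in w\}$ for some weights $\lambda_w\ge0$.

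### 2.2 Problem setting

A quantizer of length $n$ is a partition of $\mathcal X^n$. Let $C$ denote the cell containing $X^n$. The quantizer is *valid* if, for every cell $c$, every $y^n$ and every $i$, the set
$$\{f(x_i,y_i):x^n\in c,\ p(x^n,y^n)>0\}$$
lies in a closed ball of radius $\epsilon$.

A modular scheme applies one quantizer to many blocks and conveys the cells by Slepian–Wolf coding. Since the blocks are independent, its average symbol-error probability can vanish exactly when the quantizer is valid. We therefore set
$$R_n=\frac1n\min_{\text{valid}}H(C|Y^n),\qquad \Delta_n=n(R_n-R).$$
For $n=1$ the valid quantizers are the partitions into hyperedges, and taking products gives $R_n\le R_1$.

Our upper bounds use only cells contained in products of hyperedges. For $\epsilon=0$, the results thus hold equally for colorings of OR powers of the characteristic graph.

Given a valid quantizer, define the random sets
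$$\begin{aligned}
W_i&=\{x_i: x^n\in C,\ x_j\in\mathcal X_{Y_j}\text{ for } j\ne i\},\\
V_i&=\{x_i: x^n\in C,\ x_j\in\mathcal X_{Y_j}\text{ for } j<i,\ x_j=X_j\text{ for } j>i\}.
\end{aligned}$$
Thus $W_i$ is a function of $(C,Y_{\setminus i})$, where $Y_{\setminus i}=(Y_j)_{j\neq i}$, and $V_i$ is a function of $(C,Y^{i-1},X_{i+1}^n)$.

**Lemma 1.** We have $X_i\in V_i\subseteq W_i\in\mathcal H$, and both $V_i-X_i-Y_i$ and $W_i-X_i-Y_i$ are Markov chains. Moreover, $nR_n\ge R_1+(n-1)R$, that is, $\Delta_n\ge\Delta_1$.

*Proof.* To see that $W_i\in\mathcal H$, apply validity to $(Y^{i-1},y,Y_{i+1}^n)$ for each $y$. The other inclusions are immediate. Both sets are functions of $(X^n,Y_{\setminus i})$, which gives the Markov chains.

By the chain rule and independence,
$$H(C|Y^n)=\sum_i I(C,X_{i+1}^n,Y_{\setminus i};X_i|Y_i).$$
Term $i$ is at least $I(W_i;X_i|Y_i)\ge R$. The first term equals $H(C|X_2^n,Y^n)$. Once $X_2^n$ is fixed, $C$ partitions the values of $X_1$ into hyperedges, so this term is at least $R_1$. ∎

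## 3 A dichotomy for modular schemes

In this section we fix $f$, $\epsilon$ and $\mathcal S$, and let the source vary. Call distinct letters $x,x'$ *linked* if $\{x,x'\}\in\mathcal H$ and some $\mathcal X_y$ contains both. This defines the *link graph* on $\mathcal X$.

**Condition A.** Every connected component of the link graph is a hyperedge.

**Theorem 1.** If Cond. A holds, then quantizing each letter to its component achieves $R$ for every source with support $\mathcal S$. If it fails, then for every $n$ and every $K$ some source with support $\mathcal S$ has $R_n>KR$.

*Proof.* Let $c(X)$ be the component of $X$. For any test channel, the letters of $W\cap\mathcal X_Y$ are pairwise linked and include $X$. Hence $c(X)$ is a function of $(W,Y)$, and $R\ge H(c(X)|Y)$. Under Cond. A the quantizer $c$ is valid, so it is optimal.

Suppose that Cond. A fails, and let $T$ be a minimal connected set that is not a hyperedge. Then $|T|\ge3$. Take a spanning tree of $T$ and two leaves $a,b$. By minimality, $T\setminus\{a\}$ and $T\setminus\{b\}$ are hyperedges. For each tree edge $e$, choose $y_e$ with $e\subseteq\mathcal X_{y_e}$. Write $y_a,y_b$ for the choices at the two leaves, and put $T_0=T\setminus\{a,b\}$.

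Let $p_\delta$ give mass $\delta$ to each of $(a,y_a)$ and $(b,y_b)$, and spread the rest uniformly over $\mathcal S\cap(T_0\times\mathcal Y)$. For small $\delta$, each of the latter points has mass at least a constant $\kappa>\delta$. We keep $\mathcal H$ fixed while computing with $p_\delta$.

Any partition into hyperedges separates the ends of some tree edge $e$. At $y_e$, two different cells then have masses at least $\delta$ and $\kappa$. The expression $\sum_j m_j\log(\sum_l m_l/m_j)$ is nondecreasing in each mass $m_j$. Therefore
$$H(C|Y)\ge\delta\log(\kappa/\delta).$$

Now send $a$ to $T\setminus\{b\}$, send $b$ to $T\setminus\{a\}$, and send each letter of $T_0$ to either set with probability $\frac12$. Send all other letters to singletons. This test channel has
$$I(W;X|Y)\le I(W;X)=2\delta\log2.$$

There are finitely many partitions, and all these quantities are continuous in the source. A small perturbation of $p_\delta$ with support $\mathcal S$ therefore has $R_1\ge\frac\delta2\log(\kappa/\delta)$ and $R\le2\delta$. Since $R_n\ge R_1/n$ by Lemma 1, it suffices to take $\delta$ small. ∎

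Cond. A holds whenever the maximal hyperedges are disjoint. By [1, Thm. 4], it thus follows from Cond. 1 of [1] when $\epsilon=0$. It is strictly weaker.

**Example 1.** Let $\mathcal X=\mathcal Y=\mathbb Z_5$, $\mathcal X_y=\{y,y+1\}$, $f(x,y)=x$ and $\epsilon=0$. The maximal hyperedges $\{x,x+2\}$ overlap. There are no links, so Cond. A holds.

## 4 Redundancy for a fixed source

We now fix the source and let the block length grow.

**Theorem 2.** For every finite source, every $f$ and every $\epsilon\ge0$, exactly one of the following holds.

1. $R_1=R$, and $\Delta_n=0$ for all $n$.
2. $R_1>R$, some flat test channel attains $R$, and $0<\Delta_1\le\Delta_n\le1$ for all $n$.
3. No flat test channel attains $R$, and $\Delta_n=\frac12\log n+O(1)$.

The $O(1)$ term may depend on $p$, $f$ and $\epsilon$.

### 4.1 Achievability

Part (a) below is a conditional form of bounds in [13, 14]. Part (b) is needed in Sec. 5.

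**Lemma 2.** For a test channel, put $I=I(W;X|Y)$ and $v=\operatorname{Var}\log p(W|X)$.

(a) We have $nR_n\le nI+\frac12\log\big(2\pi e(nv+\pi^2/6)\big)-\gamma$. If the channel is flat, then $nR_n\le nI+1$.

(b) For $0<\alpha<1$, we have $nR_n\le (nI+\Lambda(\alpha))/\alpha-\gamma$.

*Proof.* In this proof $W,X,Y$ denote $n$-blocks, and $p(w|x)$ is the product channel. Following [12], take independent unit exponentials $\Omega=(E_w)$ and let
$$W=\arg\min_w E_w/p(w|X).$$
For fixed $\Omega$ this is a valid quantizer, so $nR_n\le H(W|Y,\Omega)$. Averaged over $\Omega$, it realizes the product channel. Moreover,
$$T:=E_W=p(W|X)E,$$
where $E$ is a unit exponential independent of $(W,X,Y)$. The variable $\log E$ has mean $-\gamma$, variance $\pi^2/6$ and differential entropy $1+\gamma$.

(a) Let $g(w,t|y)$ be the density of $(W,T)$ given $Y=y$. Then $\Pr[W=w\mid Y=y,E_w=t]=e^tg(w,t|y)$. By concavity of $-u\log u$,
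$$H(W|Y,\Omega)\le-\sum_{y,w}p(y)\int_0^\infty g\log(e^tg)\,dt\le H(W|Y)+h(T|W,Y).$$
Since $\mathbb E\log T=-H(W|X)-\gamma$, the right side equals $nI+h(\log T|W,Y)-\gamma$. The Gaussian entropy bound gives the first claim. For a flat channel, $p(W|X)$ is a function of $W$, so $h(\log T|W,Y)=1+\gamma$.

(b) Put $\tau_w=E_w/p(w|Y)$ for those $w$ with $p(w|Y)>0$, and let $\Sigma=\sum_w\tau_w^{-1/\alpha}$. Cross-entropy with the pmf $\tau_w^{-1/\alpha}/\Sigma$ gives
$$H(W|Y,\Omega)\le\frac1\alpha\mathbb E\log\tau_W+\mathbb E\log\Sigma=\frac{nI-\gamma}\alpha+\mathbb E\log\Sigma.$$
Given $Y$, regard the $\tau_w$ as the first points of independent Poisson processes of rates $p(w|Y)$. Their union $\{t_j\}$ has rate one, and $\Sigma\le\Sigma^*:=\sum_jt_j^{-1/\alpha}$. For $s>0$,
$$\mathbb Ee^{-s\Sigma^*}=\exp\Big(-\int_0^\infty(1-e^{-st^{-1/\alpha}})\,dt\Big)=e^{-\Gamma(1-\alpha)s^\alpha}.$$
Thus $\Gamma(1-\alpha)(E'/\Sigma^*)^\alpha$ is a unit exponential when $E'$ is an independent one. Taking expected logarithms gives $\mathbb E\log\Sigma^*=(\Lambda(\alpha)+\gamma)/\alpha-\gamma$. ∎

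### 4.2 Converse

We start with a dual description of $R$; compare [15].

**Lemma 3.** There are a function $\varphi$ with $\mathbb E\varphi(X)=H(X|Y)-R$, and pmfs $Q_w(\cdot|y)$ with support exactly $w_y$ whenever $w\in\mathcal H$ and $w_y\neq\emptyset$, such that
$$s_w(x):=\varphi(x)+\sum_yp(y|x)\log Q_w(x|y)\ge0\qquad(x\in w\in\mathcal H).$$

*Proof.* Keep $\mathcal H$ and $p(y|x)$ fixed. Let $F(\nu)$ be the maximum of $H(X|W,Y)$ over test channels when $X\sim\nu$. This function is concave, and $p_X$ is interior to the simplex. So some $\varphi$ satisfies $\nu\cdot\varphi\ge F(\nu)$ for all $\nu$, with equality at $p_X$. In particular, $\nu\cdot\varphi\ge H_\nu(X|Y)$ if $\nu$ is supported on a hyperedge $w$.

Consider all $u\in\mathbb R^w$ that satisfy $u(x)\le\varphi(x)+\sum_yp(y|x)\log Q(x|y)$ on $w$ for some pmfs $Q(\cdot|y)$ on the sets $w_y$. They form a nonempty, closed, convex, downward closed set. If it misses $0$, separation gives a pmf $\nu$ on $w$ with $\sup\nu\cdot u<0$. But mixing the posterior of $\nu$ with weight $\delta$ of the uniform law on $w_y$ gives a point with $\nu\cdot u\ge\log(1-\delta)$. Letting $\delta\to0$ is a contradiction.

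Hence the set contains $0$, which yields $Q_w$. The inequality $s_w\ge0$ forces full support on each $w_y$. ∎

For a pmf $\pi$ on triples $(w,x,y)$ with $w\in\mathcal H$ and $x\in w_y$, define
$$\Psi(\pi)=\mathbb E_\pi s_W(X)+\mathbb E_\pi\log\frac{\pi(X|W,Y)}{Q_W(X|Y)}.$$
Both terms are nonnegative and continuous in $\pi$. If $\pi$ comes from the source and a test channel, then
$$\Psi(\pi)=I(W;X|Y)-R.\tag{1}$$
Call a pair $(w,y)$ *flat* if $Q_w(\cdot|y)$ is proportional to $p(\cdot|y)$ on its support.

*Proof of Thm. 2.* A partition into hyperedges is a flat test channel, so the hypotheses of the three cases are exclusive and exhaustive. Lemmas 1 and 2(a) give everything except the lower bound in case 3. Assume that case, and fix an optimal quantizer of length $n$.

*Step 1: nearly optimal laws use non-flat pairs.* We claim that there is $\eta>0$ with the following property. If $\Psi(\pi)\le\eta$ and
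$$|\pi(x)-p(x)|\le\eta,\qquad|\pi(w,x,y)-\pi(w,x)p(y|x)|\le\eta\quad\text{for all }w,x,y,\tag{2}$$
then non-flat pairs have $\pi$-probability greater than $2\eta$.

Otherwise, compactness gives a test channel $\pi$ with $\Psi(\pi)=0$ that uses only flat pairs. It attains $R$ by (1), and $\pi(x|w,y)=Q_w(x|y)$ whenever $\pi(w,y)>0$. By Bayes' rule, $\pi(w|x)$ is constant on each $w_y$; the constant is zero if $\pi(w,y)=0$. Hence $\pi(w|x)$ is constant on each component of the link graph restricted to $w$.

Replace $W$ by its component $W'$ containing $X$. This is a flat test channel. Since $W'$ is a function of $(W,Y)$, it also attains $R$, a contradiction.

*Step 2: many pairs $(W_i,Y_i)$ are non-flat.* Define
$$Z_V=\log p(X^n|C,Y^n)+\sum_i\big[s_{V_i}(X_i)-\log Q_{V_i}(X_i|Y_i)\big],$$
and define $Z_W$ in the same way from the $W_i$. By the Markov chains of Lemma 1, each bracket has mean $\mathbb E\varphi(X)$. Therefore
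$$\mathbb EZ_V=\mathbb EZ_W=H(C|Y^n)-nR=\Delta_n.$$

Let $\hat\pi$ be the empirical law of the triples $(V_i,X_i,Y_i)$. Let $M$ count the indices with $Q_{V_i}(\cdot|Y_i)\ne Q_{W_i}(\cdot|Y_i)$. Choose $\rho\in(0,1)$ such that $\sum_x\sqrt{Q(x)Q'(x)}\le\rho$ for any two distinct pmfs in the finite list of Lemma 3. We claim that
$$\begin{gathered}
\mathbb Ee^{-Z_V}\le1,\qquad\mathbb Ee^{-Z_W}\le1,\\
\mathbb Ee^{n\Psi(\hat\pi)-Z_V}\le(n+1)^{O(1)},\qquad
\mathbb E\big[\rho^{-M}e^{-(Z_V+Z_W)/2}\big]\le1.
\end{gathered}\tag{3}$$

To prove these bounds, condition on $(C,Y^n)$. Then $W_i$ is fixed, and $V_i$ depends only on $x_{i+1}^n$. The posterior of $X^n$ cancels. Using $s_w\ge0$, we are left with sums of the form $\sum_{x^n}\prod_iu_i(x_i;x_{i+1}^n)$, where $u_i\ge0$ and $\sum_{x_i}u_i\le1$. Such a sum is at most one, by summing over $x_1$, then $x_2$, and so on.

- For the first two bounds, $u_i$ is $Q_{V_i}(x_i|Y_i)$ or $Q_{W_i}(x_i|Y_i)$.
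- For the third, treat each of the polynomially many values $\pi$ of $\hat\pi$ separately. Take $u_i=\pi(x_i|V_i,Y_i)$, or zero where this is undefined.
- For the fourth, take $u_i=\sqrt{Q_{V_i}(x_i|Y_i)Q_{W_i}(x_i|Y_i)}$, divided by $\rho$ when the two pmfs differ.

For $Z\in\{Z_V,Z_W\}$, the first two bounds and Lemma 2(a) give $\mathbb E\max(Z,0)\le\Delta_n+1=O(\log n)$. So $\Pr[Z>\delta n]=O(n^{-1}\log n)$ for each fixed $\delta>0$. Markov's inequality and the last two bounds in (3) now give
$$\Pr[\Psi(\hat\pi)>\eta]+\Pr[M>\eta n]=O(n^{-1}\log n).$$

Next, $V_i$ is a function of $(X^n,Y^{i-1})$. The variables
$$\mathbf 1\{V_i=w,X_i=x\}\big(\mathbf 1\{Y_i=y\}-p(y|x)\big)$$
are thus bounded martingale differences for the filtration $\sigma(X^n,Y^i)$. By Chebyshev's inequality, $\hat\pi$ satisfies (2) with probability $1-O(1/n)$.

Hence, with probability $1-O(n^{-1}\log n)$, Step 1 applies to $\hat\pi$ and $M\le\eta n$. Then more than $2\eta n$ of the pairs $(V_i,Y_i)$ are non-flat, and so more than $\eta n$ of the pairs $(W_i,Y_i)$ are non-flat. Call this last event $\mathcal G$. It is determined by $(C,Y^n)$.

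*Step 3: anti-concentration.* This step follows the change-of-measure method of [8, 9, 10]. Given $(C,Y^n)$, let $P$ be the posterior of $X^n$, and let $Q=\prod_iQ_{W_i}(\cdot|Y_i)$. Then
$$\mathbb E[Z_W|C,Y^n]\ge D(P\|Q)\ge0.$$
On the support of $P$, the function $\log(P/Q)$ equals
$$L(x^n)=\sum_i\log\frac{p(x_i|Y_i)}{Q_{W_i}(x_i|Y_i)}-\log p(C|Y^n).$$
Under $Q$, the summands are independent and uniformly bounded. On $\mathcal G$, more than $\eta n$ of them have variance at least a positive constant. The Berry–Esseen theorem gives a constant $B$ with $Q(u-1<L\le u)\le B/\sqrt n$ for all $u$. Consequently,
$$P(L\le u)\le\sum_{j\ge0}e^{u-j}\frac B{\sqrt n}\le e^{u-u_0},\qquad u_0=\log\frac{\sqrt n}{2B}.$$
Integrating over $u\le u_0$ yields $D(P\|Q)=\mathbb E_PL\ge u_0-1$ on $\mathcal G$. Hence
$$\Delta_n\ge\Pr[\mathcal G](u_0-1)=\tfrac12\log n-O(1).\qquad∎$$

### 4.3 Which case occurs

**Example 2.** In [1, Ex. 4], take $X$ uniform on three letters with values $(1,1)$, $(2,2.5)$ and $(3,1)$. There is no side information. All three cases occur as $\epsilon$ varies.

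- For $\epsilon<\sqrt{13}/4$, the hyperedges are singletons and case 1 holds.
- For $\sqrt{13}/4\le\epsilon<1$, the maximal hyperedges are $\{1,2\}$ and $\{2,3\}$, and $R=\frac23\log2$. A flat channel has $\lambda_{\{1,2\}}+\lambda_{\{2,3\}}\le1$, so its information is at least $\log3-\frac23\log2>R$. Case 3 holds.
- For $1\le\epsilon<13/12$, the maximal hyperedges are the three pairs. Weights $\frac12$ attain $R=\log\frac32<R_1$, so case 2 holds.

The middle case of Thm. 2 is exceptional.

**Corollary 1.** Fix $f$, $\epsilon$ and $\mathcal S$. Among sources with support $\mathcal S$, case 2 has Lebesgue measure zero. If Cond. A fails, then $\Delta_n=\frac12\log n+O(1)$ for almost every source in a nonempty open set.

*Proof.* In case 2, split the hyperedges of an optimal flat channel into components, as in Step 1. The channel stays flat and optimal, and is not a partition. So it uses two intersecting connected hyperedges $v,w$ with $v\not\subseteq w$. By connectedness, some $x\in v\cap w$ and $x'\in v\setminus w$ lie in a common $\mathcal X_{y'}$.

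Write $p(v,y)=\sum_{a\in v}p(a,y)$. By (1), $s_v(x)=0$ and $Q_v(x|y)=p(x,y)/p(v,y)$, and likewise for $w$. Therefore
$$\sum_yp(x,y)\log\frac{p(v,y)}{p(w,y)}=0.$$
The left side is homogeneous in $p$ and strictly increasing in $p(x',y')$. Its zero set is therefore null, and there are finitely many such equations.

Finally, $R_1$ is continuous in $p$ and $R$ is upper semicontinuous. So $\{R_1>R\}$ is open. By Thm. 1, it is nonempty when Cond. A fails. ∎

## 5 Worst-case sources

In this section the source may depend on the block length. For $r>0$, put
$$\Phi(r)=\min_{0<\alpha<1}\frac{r+\Lambda(\alpha)}{\alpha}-\gamma.$$

**Theorem 3.** For every $\epsilon\ge0$, $n\ge1$ and $r>0$, the supremum of $R_n$ over all finite sources and functions with $R\le r$ equals $\Phi(nr)/n$. It is unchanged if $f$ must take values in $\{0,2\epsilon+1\}$.

We have $\Lambda(\alpha)=\gamma\alpha+\pi^2\alpha^2/12+O(\alpha^3)$ near $0$, and $\Lambda(\alpha)=-\log(1-\alpha)+o(1)$ near $1$. Hence
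$$\Phi(r)\sim\pi\sqrt{r/3}\quad(r\to0),\qquad\Phi(r)=r+\log r+1-\gamma+o(1)\quad(r\to\infty).$$
At a small optimal rate $r$, scalar quantization can therefore cost order $\sqrt r$. A block length of order $1/r$ is necessary and sufficient to guarantee rate $O(r)$. This holds already for exact computation of Boolean functions.

The construction uses the Gumbel law, which has distribution function $\exp(-e^{-t})$, mean $\gamma$, and cumulant generating function $\Lambda$. Let $\zeta_1,\zeta_2,\dots$ be independent Gamma variables of shape $1/n$ and unit scale, and put
$$\xi=\frac\gamma n+\sum_{l\ge1}\frac{\zeta_l-1/n}{l}.$$
The Weierstrass product for $\Gamma$ gives $\mathbb Ee^{s\xi}=e^{\Lambda(s)/n}$ for $s<1$. So a sum of $n$ independent copies of $\xi$ is Gumbel. For $n=1$, the next lemma is the familiar dual form of the Gumbel-max identity.

**Lemma 4.** Let $\xi_i(j)$, for $i\le n$ and $j\le m$, be independent copies of $\xi$. Every random $J\in\{1,\dots,m\}^n$, however it depends on them, satisfies
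$$H(J)\ge\mathbb E\sum_i\xi_i(J_i)-\gamma.$$

*Proof.* Let $q$ be the law of $J$. For $\mathbf j$ in its support, put $G_{\mathbf j}=\sum_i\xi_i(j_i)+\log q(\mathbf j)$. By Harris's inequality [16], the intersection of decreasing events in independent real variables has probability at least the product of their probabilities. Thus
$$\Pr\big[\max_{\mathbf j}G_{\mathbf j}\le t\big]\ge\prod_{\mathbf j}\exp\big(-q(\mathbf j)e^{-t}\big)=\exp(-e^{-t}).$$
It follows that $\mathbb EG_J\le\mathbb E\max_{\mathbf j}G_{\mathbf j}\le\gamma$, which is the claim. ∎

We also use a feature of competing particle systems [17]. When independent noise is added to a position with exponential density, the noise has a tilted law given the final position. Our function forces every quantizer to single out a particle whose noise is tilted, and Lemma 4 converts this into entropy.

*Proof of Thm. 3.* The upper bound is Lemma 2(b). For the lower bound, fix $\alpha\in(0,1)$ with $\alpha\Lambda'(\alpha)-\Lambda(\alpha)<nr$.

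*Step 1: the source.* For a positive integer $k$, put $b=k^2$ and $\theta=\alpha/k$. Let $N$ be $\lfloor k\xi\rfloor$ clipped to $[-b,b]$, and let $\mu=\mathbb Ee^{\theta N}$. We have $N/k\to\xi$, $N/k\le\max(\xi,0)$ and $|N/k|\le|\xi|+1$. By dominated convergence, as $k\to\infty$,
$$\beta_k:=\frac{\mathbb E[\xi e^{\theta N}]}\mu\to\frac{\Lambda'(\alpha)}n,\qquad
r_k:=\frac{\mathbb E[\theta Ne^{\theta N}]}\mu-\log\mu\to\frac{\alpha\Lambda'(\alpha)-\Lambda(\alpha)}n.\tag{4}$$

Take integers $\ell\ge1$ and $D\ge\ell+b$. Below, $o(1)$ refers to $D\to\infty$ with $n,\alpha,k,\ell$ fixed.

The letters $X$ and $Y$ are vectors with $m$ independent coordinate pairs. Coordinate $Y(j)$ has pmf proportional to $e^{-\theta u}$ on $\{0,\dots,3D\}$, and
$$X(j)=Y(j)+N(j),$$
where $N(j)$ is computed from an independent copy $\xi(j)$ of $\xi$. For integers $v\in[b,3D-b]$,
$$\Pr[X(j)=v,\ \xi(j)\in ds]\propto e^{-\theta v}e^{\theta N(s)}\Pr[\xi\in ds].\tag{5}$$
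In particular,
$$\mathbb E[\xi(j)|X]=\beta_k\quad\text{whenever }X(j)\in[b,3D-b].\tag{6}$$

Let $A=\{D+1,\dots,D+\ell\}$, and choose $m=\lceil\sqrt D/\Pr[X(1)\in A]\rceil$. Put $a(x)=\{j:x(j)\in A\}$ if this set is nonempty, and $a(x)=\{1\}$ otherwise. The second case has probability at most $e^{-\sqrt D}$, and $\mathbb E|a(X)|\le\sqrt D+2$.

*Step 2: the function.* For each pair $\{x,x'\}$ with $a(x)\cap a(x')=\emptyset$, add a side-information letter $y$ with $\mathcal X_y=\{x,x'\}$. Set $f(x,y)=0$ and $f(x',y)=2\epsilon+1$. Set $f=0$ everywhere else. Then $w$ is a hyperedge exactly when the sets $a(x)$, $x\in w$, intersect pairwise.

Give the added points a small positive total probability. Neither $\mathcal H$ nor the finite set of valid quantizers depends on its value. The entropy of each quantizer and the information of each fixed test channel are continuous in it. We may therefore compute with this probability set to zero, keeping $\mathcal H$ and the valid quantizers.

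*Step 3: every quantizer is expensive.* Take any valid quantizer. Let $T_i$ be a smallest set among $\{a(x):x\in W_i\}$, with ties broken by a fixed rule. It is a function of $(C,Y_{\setminus i})$. By Lemma 1, it meets $a(X_i)$, and $|T_i|\le|a(X_i)|$.

Draw $t$ uniformly from $\{b,\dots,D\}$, independently of everything else. The window $B=[t,t+D+\ell]$ satisfies $A\subseteq B\subseteq[b,3D-b]$. Define
$$J_i=\min\{j\in T_i:X_i(j)\in B\},\qquad J_i'=\min\{j\in T_i:Y_i(j)\in B\},$$
with value $1$ if the set is empty.

The first set is empty with probability at most $e^{-\sqrt D}$. Since $|X_i(j)-Y_i(j)|\le b$, at most $2b$ values of $t$ put exactly one of these two numbers in $B$. Hence
$$\Pr[J_i\ne J_i']\le\frac{2b(\sqrt D+2)}{D-b+1}=o(1).$$

Given $(X^n,Y^n,t)$, each $|\xi_i(j)|$ has mean at most $\max_v\mathbb E[\,|\xi|\mid N=v]$, which does not depend on $D$. So both exceptional events contribute $o(1)$ to the expectations below. Also, $J_i$ is a function of $(X^n,Y_{\setminus i},t)$. Given these variables, $\xi_i(j)$ has the same law as given $X_i$ alone. Thus (6) yields
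$$\mathbb E\xi_i(J_i')=\mathbb E\xi_i(J_i)+o(1)=\beta_k+o(1).$$

On the other hand, $J'$ is a function of $(C,Y^n,t)$, and the $\xi_i(j)$ are independent of $(Y^n,t)$. Applying Lemma 4 conditionally gives
$$H(C|Y^n)\ge H(J'|Y^n,t)\ge n\beta_k-\gamma-o(1),\tag{7}$$
uniformly over valid quantizers.

*Step 4: a test channel is cheap.* Define
$$g(v)=e^{\theta(v-D)}\mathbf 1\{v\in A\},\qquad\bar g(u)=\mathbb Eg(u+N),$$
$$S=\sum_jg(X(j)),\qquad\bar S=\sum_j\bar g(Y(j)).$$
Let $U=0$ if $S=0$. Otherwise let $U=j$ with probability $g(X(j))/S$. For each $u$, the set $\{x:p(u|x)>0\}$ is a hyperedge, so $R\le I(U;X|Y)$.

For any subprobability kernel $q$, we have $I(U;X|Y)\le\mathbb E\log[p(U|X)/q(U|Y)]$. Take $q(0|Y)=1/D$ and, when $\bar S>0$, $q(j|Y)=(1-1/D)\bar g(Y(j))/\bar S$. Write $\iota_j=\log[g(X(j))/\bar g(Y(j))]$ if $X(j)\in A$, and $\iota_j=0$ otherwise. Then
$$R\le\mathbb E\Big[\mathbf 1\{S>0\}\Big(\frac1S\sum_jg(X(j))\iota_j+\log\frac{\bar S}S\Big)\Big]+o(1).\tag{8}$$
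Here $-\theta\ell\le\iota_j\le\log(1/p_*)$, where $p_*$ is the least positive probability of a value of $N$.

The sums $S$ and $\bar S$ have a common mean $\sigma\ge\sqrt D$. Their variances, and that of $\sum_jg(X(j))\iota_j$, are $O(\sigma)$. If $S>0$, then $S\ge1$, and so
$$\log\frac{\bar S}S\le\Big|\frac{\bar S}\sigma-1\Big|+2\Big|\frac S\sigma-1\Big|+\mathbf 1\{S<\sigma/2\}\log\sigma.$$
The right side has mean $o(1)$ by the variance bounds. The first term in (8) is bounded. By Chebyshev's inequality, its mean is
$$\frac{\mathbb E[g(X(1))\iota_1]}{\mathbb Eg(X(1))}+o(1).$$

By (5), weighting by $g(X(1))$ makes $X(1)$ uniform on $A$. It also makes $N(1)$ independent of $X(1)$, with its law tilted by $e^{\theta N}$. Unless $X(1)$ is within $2b$ of an end of $A$, we have $\bar g(Y(1))=\mu e^{\theta(Y(1)-D)}$, and hence $\iota_1=\theta N(1)-\log\mu$. Near the ends, use $\iota_1\le\log(1/p_*)$. This gives
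$$R\le r_k+O(1/\ell)+o(1),\tag{9}$$
where the implied constant does not depend on $\ell$ or $D$.

*Step 5: limits.* Take $k$, then $\ell$, then $D$ large, and finally make the added probability small. By (4), (7) and (9), we obtain sources with $R<r$ and $nR_n\ge\Lambda'(\alpha)-\gamma-\delta$, for any $\delta>0$.

The function $\alpha\Lambda'(\alpha)-\Lambda(\alpha)$ increases continuously from $0$ to $\infty$ on $(0,1)$. Let $\alpha$ increase to the point $\alpha_*$ where it equals $nr$. The lower bound tends to
$$\Lambda'(\alpha_*)-\gamma=\frac{nr+\Lambda(\alpha_*)}{\alpha_*}-\gamma\ge\Phi(nr).\qquad∎$$

## 6 Conclusion

For finite memoryless sources, deterministic quantization followed by Slepian–Wolf coding attains the functional $\epsilon$-entropy for every source on a support exactly when Cond. A holds. For almost every source on any support, either scalar quantization is optimal or the best block quantizer loses $(\log n)/(2n)+O(1/n)$ nats per letter. Over all finite sources of optimal rate at most $r$, the worst-case modular rate is $\Phi(nr)/n$.

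Two questions remain open here. We have not determined the constant term in case 3 of Thm. 2. The sources of Thm. 3 also have very large alphabets, and the worst case for a prescribed alphabet size remains to be found.

## References

[1] S. Basu, D. Seo, and L. R. Varshney, "Functional epsilon entropy," in *Proc. Data Compression Conf.*, 2020. arXiv:1910.08276.

[2] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] V. Doshi, D. Shah, M. Médard, and M. Effros, "Functional compression through graph coloring," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] S. Feizi and M. Médard, "On network functional compression," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] N. Alon and A. Orlitsky, "Source coding and graph entropies," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[6] T. S. Han and K. Kobayashi, "A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

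[7] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[8] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[9] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024.

[10] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

[11] M. Braverman and A. Garg, "Public vs private coin in bounded-round information," ECCC Report TR13-130, 2013.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

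[14] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[15] V. Harangi, X. Niu, and B. Bai, "Conditional graph entropy as an alternating minimization problem," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[16] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

[17] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, vol. 33, 2005.

[18] A. Kozachinskiy, "On the role of private coins in unbounded-round information complexity," ECCC Report TR14-062, 2014.
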